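# Optimal Selectivity Estimation for Join Queries via Sampling and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selectivities can be learned online from the answers to earlier queries. The known guarantees cover a single histogram and use algorithms that process the whole data domain, which leaves joins and multi-predicate queries open. We show that, under standard hardness assumptions, such queries cannot be learned at the optimal rate in polynomial time from feedback alone. We then give the learner a few sampled rows per query and determine the optimal regret of *every* class of selection and join queries. It is a weighted sum of the Kolmogorov widths of the class, with no dependence on the domain size. One polynomial-time algorithm, which is not told the class, attains this regret. It is optimal up to a constant factor with polylogarithmically many rows per query, and up to a polylogarithmic factor with one row.

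## 1 Introduction

A query optimizer has two inexpensive sources of information about selectivities: random rows of its tables, and the exact result sizes of the queries it has executed. Many practical estimators use both [18, 21, 27]. It is natural to ask how much the combination can achieve, and which estimator achieves it.

Learning theory has concentrated on the second source. Hu et al. [16] proved that range selectivities are learnable from random training queries. Shen, Panigrahi and Roy [26] removed the distributional assumption by casting the problem as online learning. For a static histogram with $k$ bins, their maximum entropy algorithm has total absolute error $O(\sqrt{k\log k})$, which is nearly optimal for subset queries. They ask for an extension to joins and to queries with multiple predicates. The difficulty is that $k$ then becomes the size of a product domain, so both the running time and the error bound grow exponentially in the number of attributes.

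In this work, we answer this question in two steps. With feedback alone, joins are statistically almost as easy as a single table, but are computationally harder. Once the learner also has a small sample, the obstacle disappears, and one efficient algorithm is optimal for all query classes at once.

### 1.1 Database and Query Models

A database with $r$ tables is a tuple $\mathbf w=(w_1,\dots,w_r)$. Here $w_j$ is a finitely supported probability distribution on an arbitrary domain $\mathcal X_j$, giving the relative frequencies of the rows of table $j$. A query is a function $v:\mathcal X_1\times\dots\times\mathcal X_r\to[0,1]$. Its selectivity is
$$\sigma(v,\mathbf w)=\mathbb E\,v(X),\qquad X\sim w_1\times\dots\times w_r .$$
This covers arbitrary filters and join conditions. For $r=1$ and a finite domain it is the linear query model of [26]. We regard $r$ as fixed, and constants may depend on it.

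The *section* $v^{j,\mathbf w}(x)$ is the average of $v$ over the other tables when row $x$ is used for table $j$. It does not depend on $w_j$.

### 1.2 The Online Learning Framework: Samples and Regret

An adversary fixes a database $\mathbf w$ and queries $v_1,\dots,v_T$ from a class $\mathcal Q$ in advance. The queries may depend on the database in any way. Round $t$ has three steps:

1. The learner receives $v_t$ and $m$ new independent random rows of each table.
2. It outputs a prediction $\hat\sigma_t$.
3. It observes $\sigma_t=\sigma(v_t,\mathbf w)$.

**Regret.** The best fixed database has zero loss, so under absolute loss
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T|\hat\sigma_t-\sigma_t|.$$
The case $m=0$ is the static setting of [26]. We write $L=\log_2(2T)$ throughout.

### 1.3 Sampling vs. Feedback

Call $\mathcal Q$ *nontrivial* if it contains a non-constant $\{0,1\}$-valued query. Such a query takes different values on two tuples that differ in only one table. The following observation gives two baselines.

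**Observation 1.** *Without feedback, the optimal regret of every nontrivial class is $\Theta(\sqrt{T/m})$. Without samples, the optimal regret of range queries on an unbounded domain is $\Theta(T)$.*

*Proof.* The sample selectivity in round $t$ has standard deviation at most $1/(2\sqrt{mt})$. Conversely, repeat one query whose selectivity is $1/2\pm1/(8\sqrt{mT})$, using the two tuples above. The samples in the two cases have total variation distance below $1/2$. For the second claim, run the binary search adversary of [26] on $2^T$ bins. ∎

**Example.** Suppose earlier answers have cut a line into $t$ cells of known mass $1/t$. A new threshold query is uncertain only within one cell, and $N$ sampled rows estimate that part with error $O(1/\sqrt{Nt})$. The two resources multiply. In general the earlier queries need not be so helpful, and the learner may not know their geometry.

### 1.4 Overview of Results

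The $i$-th *Kolmogorov width* of a set $A$ in a Hilbert space is $\inf_{\dim U\le i}\sup_{a\in A}\mathrm{dist}(a,U)$, where $U$ is a linear subspace. Let $\omega_i^j(\mathbf w)$ be the $i$-th width of the centered sections $\{v^{j,\mathbf w}-\sigma(v,\mathbf w):v\in\mathcal Q\}$ in $L^2(w_j)$. Define
$$\Phi_T(\mathcal Q)=\sup_{\mathbf w}\ \max_{j}\ \sum_{i=0}^{T-1}\frac{\omega_i^j(\mathbf w)}{\sqrt{i+1}} .$$

**Theorem 1.1 (Main theorem).** *For every nontrivial class $\mathcal Q$, every $T$ and every $m\ge L^5$, the optimal regret is*
$$\Theta\big(\Phi_T(\mathcal Q)/\sqrt m\big),$$
*with constants that depend only on $r$. For every $m\ge1$, it lies between $\Omega(1/L)$ and $O(L^{3/2})$ times $\Phi_T(\mathcal Q)/\sqrt m$. Both upper bounds are attained by one polynomial-time algorithm. It knows neither $\mathcal Q$, $T$ nor the domains, and it evaluates queries only on sampled rows.*

The theorem follows from Theorems 2.1 and 2.7, since a nontrivial class has $\Phi_T\ge1/2$. The lower bound allows unlimited computation and full knowledge of $\mathcal Q$.

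**Table 1.** Optimal regret for fixed $d$ and $r$. Samples alone give $\Theta(\sqrt{T/m})$ in every row. The last column is for $m\ge L^5$ and is attained in polynomial time (Corollary 2.9).

| Query class | Feedback alone | Samples and feedback |
|---|---|---|
| Range predicates on $d$ real attributes | $\Theta(T)$ | $\Theta(L^d/\sqrt m)$ |
| A fixed join with range predicates on $d$ real attributes | up to $\Theta(T)$ | $O(L^d/\sqrt m)$ |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $\Theta(T)$ | $\Theta(T^{1/2-1/(2d)}/\sqrt m)$ |
| All joins of $r$ tables with $k\le T$ bins each | $\tilde\Theta(\sqrt k)$ (Theorem 3.1) | $\Theta(\sqrt{k/m})$ |

In the last row, polynomial-time learners without samples need regret $k^{r/4-o(1)}$ for $r\ge3$ on polynomially long workloads, under a planted clique assumption (Theorem 3.2). Section 4 extends our upper bound to tables that undergo insertions and deletions.

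### 1.5 Overview of Techniques

1. **The Sequential Calibration algorithm (Theorem 2.1).** Each answered query reveals the error that the sample made on it. We regress the new query on the old ones and subtract the predicted error. This is the classical method of control variates, except that an adversary chooses the variates. A determinant inequality shows that the residuals, summed over the workload, are as small as if the learner had chosen them.

2. **Rare rows (Lemma 2.5).** The regression has nearly as many variables as samples, and it can extrapolate badly on rows unlike those sampled. Analyses of control variates usually exclude this by assuming bounded leverage [25]. We prove that the widths themselves limit the total leverage of such rows, on every sample.

3. **A matching lower bound (Theorem 2.7).** We perturb a hard database along orthogonal directions, one per query, each by slightly less than the sample can detect. This follows the plan of the Hadamard construction in [26]. An optimal-design argument makes it work for every class.

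**Summary of Contributions.** We give (i) a constant-factor characterization of the regret of every query class when samples and feedback are combined, (ii) one efficient algorithm that attains it, including for joins, and (iii) a gap between statistical and computational learnability of joins when samples are absent.

## 2 Learning from Samples and Feedback

Widths are non-increasing in $i$ and at most $1/2$. Writing $\Phi_n=\Phi_n(\mathcal Q)$, we therefore have
$$\Phi_n\le\sqrt n,\qquad \omega_i^j(\mathbf w)\le\frac{\Phi_n}{\sqrt{i+1}}\quad(i<n),\qquad\sum_{i<n}\omega_i^j(\mathbf w)^2\le\Phi_n^2. \tag{1}$$

### 2.1 Upper Bound: The Sequential Calibration Algorithm

The algorithm works in epochs of length $n=1,2,4,\dots$. An epoch covers rounds $n$ to $2n-1$, which we renumber $1,\dots,n$. At its start, $mn$ rows of each table are available. Let
$$\mathcal B_t=\{\beta\in\mathbb R^n:\ \beta(t)=1,\ \beta(\tau)=0\text{ for }\tau>t\}.$$

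**Algorithm 1: Sequential Calibration (SeqCal), one epoch**

1. **Initialize.** Set $N=\lfloor mn/4\rfloor$. If $N=0$, predict $1/2$ throughout. Otherwise set $b=\sqrt{\ln(2n)/N}$ and $\Lambda=\{4^l/n^2:0\le l\le\log_2n+1\}$.
2. **Split the sample.** Form four disjoint groups of $N$ tuples, each tuple having one row per table. Let $\bar{\mathbf w}$ be the empirical database of the first group. Call the tuples of the other groups $X_i$, $X_i'$ and $Y_i$, and let $\tilde{\mathbf w}$ be the empirical database of the $Y_i$.
3. **For** $t=1,\dots,n$:
   - **Evaluate.** With $a_t(x)=\sum_jv_t^{j,\bar{\mathbf w}}(x_j)$, compute $z_i(t)=a_t(X_i)-a_t(X_i')$ for all $i$. Compute $\tilde\sigma_t=\sigma(v_t,\tilde{\mathbf w})$.
   - **Calibrate.** For each $\lambda\in\Lambda$, compute
   $$\beta_t=\arg\min_{\beta\in\mathcal B_t}\ \frac1N\sum_{i=1}^N\langle\beta,z_i\rangle^2+\lambda\|\beta\|^2,\qquad p_{t,\lambda}=\tilde\sigma_t+\sum_{\tau<t}\beta_t(\tau)(\tilde\sigma_\tau-\sigma_\tau).$$
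   - **Predict.** Clip each $p_{t,\lambda}$ to $[0,1]\cap[\tilde\sigma_t-b,\tilde\sigma_t+b]$. Output the average of the clipped values with weights proportional to $\exp(-E_\lambda/(2b))$. Here $E_\lambda$ is the total loss of the clipped predictions for $\lambda$ so far in the epoch.
   - **Observe** $\sigma_t$.

Round $t$ uses only the first $t$ coordinates of the vectors $z_i\in\mathbb R^n$. It takes $O(N^r)$ query evaluations and $|\Lambda|$ least-squares solves.

**Theorem 2.1.** *For every class $\mathcal Q$, every $m\ge1$ and every $u\in[1,L]$, SeqCal has*
$$\mathrm{Regret}_T=O\left((\Phi_T+1)\left(\frac1{\sqrt m}+\frac{L}{u\sqrt m}+\frac{uL^{3/2}}m\right)\right).$$

The choices $u=L$ and $u=1$ give the two upper bounds in Theorem 1.1. Since the algorithm uses neither the class nor the domains, we may take these to be the actual workload and the actual rows.

We first relate widths to Gram–Schmidt residuals. The argument is in the spirit of the analysis of reduced bases [3, 8].

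**Lemma 2.2.** *Let $y_1,\dots,y_n$ be vectors whose $i$-th width is at most $\delta_i$ for $i<n$.*

*(a) Any $q$ of them have Gram determinant at most $(2e)^q\prod_{l=1}^q\delta_{\lfloor l/2\rfloor}^2$.*

*(b) The distances $s_t=\mathrm{dist}(y_t,\mathrm{span}(y_1,\dots,y_{t-1}))$ satisfy $\sum_ts_t=O(\sum_{i<n}\delta_i)$ and $\sum_ts_t^2=O(\sum_{i<n}\delta_i^2)$.*

*Proof.* Let $\nu_1\ge\dots\ge\nu_q$ be the eigenvalues of the Gram matrix. The Eckart–Young theorem gives $\sum_{l>i}\nu_l\le q\delta_i^2$. Taking $i=\lfloor l/2\rfloor$ yields $\nu_l\le(2q/l)\delta^2_{\lfloor l/2\rfloor}$. Part (a) follows from $q^q/q!\le e^q$.

Removing vectors can only increase the remaining distances. So the product of the $q$ largest $s_t^2$ is at most the Gram determinant of the corresponding vectors. The $q$-th largest $s_t$ is therefore at most $\sqrt{2e}\,(\prod_{l\le q}\delta_{\lfloor l/2\rfloor})^{1/q}$. Part (b) follows by applying Carleman's inequality, $\sum_q(c_1\cdots c_q)^{1/q}\le e\sum_qc_q$, to these numbers and to their squares. ∎

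We will apply this lemma to differences of sections. Fix a database $\mathbf w'$ and a finitely supported distribution $\pi$ on pairs of tuples $(x,x')$. Let $\pi_j$ be the average of the laws of $x_j$ and $x_j'$, and let $\mathbf w'_{[j]}$ be $\mathbf w'$ with table $j$ replaced by $\pi_j$. Then the functions $\sum_j\big(v^{j,\mathbf w'}(x_j)-v^{j,\mathbf w'}(x'_j)\big)$, for $v\in\mathcal Q$, have $l$-th width in $L^2(\pi)$ at most
$$2\sum_j\omega^j_{\lfloor l/r\rfloor}(\mathbf w'_{[j]}). \tag{2}$$
To see this, approximate the centered sections of each table by a subspace of dimension $\lfloor l/r\rfloor$. Constants cancel in the differences, and each residual $\rho$ satisfies $\|\rho(x_j)-\rho(x_j')\|_{L^2(\pi)}\le2\|\rho\|_{L^2(\pi_j)}$.

Now fix an epoch with $N\ge1$, so that $N\ge mn/7$, and fix $\lambda\in\Lambda$. If the epoch is incomplete, pad it with queries from $\mathcal Q$. Let $X,X'$ be fresh random tuples and put $z(t)=a_t(X)-a_t(X')$. Given $\bar{\mathbf w}$, the vectors $z,z_1,\dots,z_N$ are i.i.d. Define
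$$M=\frac1N\sum_iz_iz_i^\top+\lambda I,\qquad\hat s_t^2=\beta_t^\top M\beta_t,\qquad s_t^2=\min_{\beta\in\mathcal B_t}\beta^\top(\mathbb EM)\beta,\qquad\ell=\frac{z^\top M^{-1}z}N .$$
Since $\beta_t$ is a minimizer, $\mathbb E\hat s_t^2\le s_t^2$. We call $\ell$ the *leverage* of $z$.

**Lemma 2.3.** *We have*
$$\sum_ts_t=O\Big(\sum_j\sum_{i<n}\omega_i^j(\mathbf w)+\frac n{\sqrt N}+n\sqrt\lambda\Big),\qquad\sum_ts_t^2=O(\Phi_n^2+1+n\lambda).$$

*Proof.* The $s_t$ are the Gram–Schmidt distances of the vectors $y_t=(z(t),\sqrt\lambda\,\mathbf e_t)$ in $L^2(\mathbb P)\oplus\mathbb R^n$. Let $a_t^0(x)=\sum_jv_t^{j,\mathbf w}(x_j)$. By Lemma A.1, an empirical section at a fixed row is unbiased and has variance at most $1/(4N)$. Hence
$$\mathbb E\big(a_t(X)-a_t^0(X)\big)^2\le r^2/(4N). \tag{3}$$
Apply (2) with $\mathbf w'=\mathbf w$ and $\pi$ the law of $(X,X')$. The $l$-th width of the $y_t$ is then at most $2\sum_j\omega^j_{\lfloor l/r\rfloor}(\mathbf w)+r/\sqrt N+\sqrt\lambda$. Lemma 2.2(b) and (1) finish the proof. ∎

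The next two lemmas treat small and large leverage separately.

**Lemma 2.4.** $\mathbb E\big[\langle\beta_t,z\rangle^2\,\mathbf 1\{\ell\le1\}\big]\le4s_t^2$.

*Proof.* Let $M^+=M+zz^\top/N$, and let $\beta^+$ minimize $\beta^\top M^+\beta$ over $\mathcal B_t$. Use the subscript $<$ for the first $t-1$ coordinates. Subtracting the two first-order conditions gives
$$M_<(\beta^+-\beta_t)_<=-\langle\beta^+,z\rangle\, z_</N.$$
Hence $\langle\beta_t,z\rangle=(1+\ell')\langle\beta^+,z\rangle$, where $\ell'=z_<^\top (M_<)^{-1}z_</N$. We have $\ell'\le\ell$, because $z^\top M^{-1}z=\max_y(2\langle y,z\rangle-y^\top My)$.

The vector $\beta^+$ is a symmetric function of $N+1$ exchangeable vectors. Therefore
$$(N+1)\,\mathbb E\langle\beta^+,z\rangle^2\le N\,\mathbb E\big[\beta^{+\top}M^+\beta^+\big]\le N\min_{\beta\in\mathcal B_t}\beta^\top(\mathbb EM^+)\beta\le(N+1)s_t^2 .$$
On the event $\ell\le1$ we have $(1+\ell')^2\le4$, which proves the claim. ∎

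**Lemma 2.5.** $\mathbb E\big[\ell\,\mathbf 1\{\ell>1\}\big]=O\big(\Phi_n^2\,n\log(2n)/(\lambda N^2)\big)$.

*Proof.* Put $z_0=z$, and for $0\le i\le N$ let
$$\ell_i=z_i^\top\Big(N\lambda I+\sum_{i'\ne i}z_{i'}z_{i'}^\top\Big)^{-1}z_i .$$
These variables are exchangeable and $\ell_0=\ell$. We bound $\sum_i\ell_i\mathbf 1\{\ell_i>1\}$ for every outcome.

Suppose that $p$ of the $\ell_i$ are at least $\theta\ge1$, and let $Z$ be the $n\times p$ matrix of the corresponding vectors. For every index set $J$ not containing $i$,
$$\theta N\lambda I+\sum_{i'\in J}z_{i'}z_{i'}^\top\ \preceq\ \theta\Big(N\lambda I+\sum_{i'\ne i}z_{i'}z_{i'}^\top\Big).$$
Start from $\theta N\lambda I$ and add the $p$ matrices $z_iz_i^\top$ one at a time. By the matrix determinant lemma, each addition multiplies the determinant by at least $1+\ell_i/\theta\ge2$. Thus
$$\det\big(I+ZZ^\top/(\theta N\lambda)\big)\ge2^p .$$

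On the other hand, $ZZ^\top/p$ is the Gram matrix of $n$ functions of the kind in (2), with $\mathbf w'=\bar{\mathbf w}$ and $\pi$ uniform on the $p$ chosen pairs. By (1) and (2), their $l$-th width is at most $2r^{3/2}\Phi_n/\sqrt{l+1}$ for $l<n$. By Lemma 2.2(a), every $q\times q$ principal minor of $ZZ^\top$ is at most $(Cp\Phi_n^2)^q/q!$, where $C=16er^3$. Expanding the determinant into principal minors gives
$$2^p\le\sum_{q\ge0}\frac{n^q}{q!}\cdot\frac1{q!}\Big(\frac{Cp\Phi_n^2}{\theta N\lambda}\Big)^q\le\exp\left(2\sqrt{\frac{Cnp\Phi_n^2}{\theta N\lambda}}\right).$$
Hence $\theta\le9Cn\Phi_n^2/(pN\lambda)$. This bounds the $p$-th largest $\ell_i$ whenever it exceeds $1$.

Finally, let $A=\sum_{i=0}^Nz_iz_i^\top$. The Sherman–Morrison formula gives
$$\sum_i\frac{\ell_i}{1+\ell_i}=\mathrm{tr}\big((N\lambda I+A)^{-1}A\big)\le n.$$
So at most $2n$ of the $\ell_i$ exceed $1$. Summing over $p\le2n$ and dividing by $N+1$ proves the lemma. ∎

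The selectivity of a join is nonlinear in the database. The last lemma shows that its sampling error is linear up to order $1/N$.

**Lemma 2.6.** *There are random variables $\zeta(t)$ with $\mathbb E\zeta(t)^2\le r^2/N^2$ such that*
$$\tilde\sigma_t-\sigma_t=\frac1N\sum_i\big(a_t(Y_i)-\mathbb E[a_t(X)\mid\bar{\mathbf w}]\big)+\zeta(t).$$

*Proof.* By Lemma A.1, the identity holds with $a_t^0$ in place of $a_t$ and a remainder of second moment at most $1/(4N^2)$. Given $\bar{\mathbf w}$, replacing $a_t^0$ by $a_t$ changes the main term by an average of $N$ independent centered variables. By (3), this change has second moment at most $r^2/(4N^2)$. ∎

**Proof of Theorem 2.1.** The vector $M\beta_t$ vanishes in its first $t-1$ coordinates. So $\beta_1,\dots,\beta_n$ are orthogonal with respect to $M$, and
$$\sum_t\langle\beta_t,y\rangle^2/\hat s_t^2=y^\top M^{-1}y\qquad\text{for all }y\in\mathbb R^n. \tag{4}$$
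By construction, $p_{t,\lambda}-\sigma_t=\langle\beta_t,\tilde\sigma-\sigma\rangle$. Let $\mathbb E'$ denote expectation given $\bar{\mathbf w},z_1,\dots,z_N$. The main term of Lemma 2.6 contributes a centered variable of conditional variance $\mathbb E'\langle\beta_t,z\rangle^2/(2N)$. Splitting according to leverage,
$$\mathbb E'|p_{t,\lambda}-\sigma_t|\le\sqrt{\frac{\mathbb E'[\langle\beta_t,z\rangle^2\mathbf 1\{\ell\le1\}]}N}+\sqrt{\frac{\mathbb E'[\langle\beta_t,z\rangle^2\mathbf 1\{\ell>1\}]}N}+\mathbb E'|\langle\beta_t,\zeta\rangle| .$$
Sum over $t$ and take expectations. For the first term, use Jensen's inequality and Lemma 2.4. For the other two, use Cauchy–Schwarz with weights $\hat s_t$, followed by (4). With $S^2=\sum_ts_t^2$, this gives
$$\mathbb E\sum_t|p_{t,\lambda}-\sigma_t|\le\frac2{\sqrt N}\sum_ts_t+S\sqrt{\mathbb E[\ell\,\mathbf 1\{\ell>1\}]}+S\sqrt{\mathbb E\|\zeta\|^2/\lambda}. \tag{5}$$

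Let $F=\Phi_n+1\le2\sqrt n$. Choose the smallest $\lambda\in\Lambda$ with $\lambda\ge F^2/(nu^2)$, which exists because $\max\Lambda=4$. Then $\lambda\le\max\{4F^2/(nu^2),n^{-2}\}$, and $S=O(F)$ by Lemma 2.3. By Lemmas 2.3, 2.5 and 2.6, the right side of (5) is
$$O\left(\frac{1+\sum_j\sum_{i<n}\omega_i^j(\mathbf w)}{\sqrt{mn}}+\frac F{u\sqrt m}+\frac{Fu\sqrt L}m\right). \tag{6}$$

We next account for the prediction step. Clipping adds at most $(|\tilde\sigma_t-\sigma_t|-b)_+$ to the loss. By Lemma A.1, this has expectation $O(n^{-2}N^{-1/2})$. The clipped losses in one round differ by at most $2b$. So by Lemma A.2 and convexity, the loss of SeqCal is at most twice that of the clipped predictions for $\lambda$, plus $4b\ln|\Lambda|$. These additions total $O(\log^2(2n)/\sqrt{mn})$ per epoch, and $O(1/\sqrt m)$ over all epochs. Epochs with $N=0$ contain at most three rounds and occur only for $m\le3$.

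It remains to sum (6) over the at most $L$ epochs. For each $i$, the sum of $n^{-1/2}$ over powers of two $n>i$ is $O(1/\sqrt{i+1})$. So the first terms sum to $O((\Phi_T+1)/\sqrt m)$. The other two terms give the rest of the bound. ∎

### 2.2 Lower Bound: Every Query Class

**Theorem 2.7.** *For every class $\mathcal Q$, every (possibly randomized) algorithm has worst-case regret $\Omega\big(\Phi_T/(\sqrt m+L)\big)$.*

Let $H=\sum_{t\le T}1/t$. Extra samples can only help the learner. We may therefore assume that $m\ge H\ln(8(T+1)^2)$, a threshold of order $L^2$, and prove a bound of $\Omega(\Phi_T/\sqrt m)$.

**Construction.** Fix $\mathbf w$ and $j$, and write $\omega_i=\omega_i^j(\mathbf w)$. Only table $j$ will vary. Choose $v_1,v_2,\dots$ greedily so that $f_t=v_t^{j,\mathbf w}$ has distance at least $\omega_{t-1}/2$ from $\mathrm{span}(1,f_1,\dots,f_{t-1})$ in $L^2(w_j)$. This is possible by the definition of width. Rounds with $\omega_{t-1}=0$ are ignored.

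For a distribution $\mu$, let $s_t(\mu)$ be the same distance in $L^2(\mu)$, and let $e_t$ be the residual of $f_t$ scaled to unit norm. The $e_t$ are orthonormal and orthogonal to constants. We choose $\mu$ by a weighted version of the Kiefer–Wolfowitz argument [17].

**Lemma 2.8.** *There is a distribution $\mu$ on at most $(T+1)^2$ rows such that $s_t(\mu)\ge\omega_{t-1}/3$ for all $t$, and $\sum_te_t(x)^2/t\le2H$ for all $x$ in its support.*

*Proof.* Maximize $\sum_tt^{-1}\ln s_t(\mu)^2$ over $\mu=(w_j+p)/2$, where $p$ is a distribution on the support of $w_j$. Since $\mu\ge w_j/2$, we have $s_t(\mu)\ge\omega_{t-1}/(2\sqrt2)$.

The quantity $s_t(\mu)^2$ is the value of a weighted least-squares problem with a unique solution. So the derivative of $\ln s_t(\mu)^2$ with respect to $\mu(x)$ is $e_t(x)^2$. Moving the optimal $p$ toward a point mass at $x$ cannot increase the objective. Hence
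$$\sum_te_t(x)^2/t\le\sum_t\mathbb E_p[e_t^2]/t\le2H,$$
where the last step uses $p\le2\mu$.

By Carathéodory's theorem, some distribution on at most $(T+1)^2$ of these rows gives $1,f_1,f_2,\dots$ the same Gram matrix. It has the same $s_t$ and $e_t$. ∎

**Proof of Theorem 2.7.** Let $\alpha_t=1/(4\sqrt{mt})$. For a uniformly random sign vector $\xi$, put
$$h_\xi=\sum_t\xi_t\alpha_te_t,\qquad\mu_\xi=(1+h_\xi)\,\mu .$$
Call $\xi$ *valid* if $|h_\xi|\le1/2$ on the support of $\mu$. In that case $\mu_\xi$ is a distribution, and we use it as table $j$.

By Lemma 2.8, $\sum_t\alpha_t^2e_t(x)^2\le H/(8m)$. Hoeffding's inequality and a union bound show that $\xi$ is invalid with probability at most $2(T+1)^2e^{-m/H}\le1/4$.

Fix $t$, and pair each $\xi$ with the vector $\xi'$ obtained by flipping $\xi_t$. In at least half of the pairs, both vectors are valid. Such a pair has three properties:

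- The earlier answers agree, since $e_t$ is orthogonal to $f_1,\dots,f_{t-1}$.
- The answers to $v_t$ differ by $2\alpha_ts_t(\mu)$.
- $D_{\rm KL}(\mu_\xi\|\mu_{\xi'})\le\chi^2(\mu_\xi\|\mu_{\xi'})\le8\alpha_t^2=1/(2mt)$.

By Pinsker's inequality, the learner's two views in round $t$ have total variation distance at most $1/2$. Its two expected losses therefore add up to at least $\alpha_ts_t(\mu)$. Averaging over $\xi$ and summing over $t$, some valid $\xi$ has
$$\mathrm{Regret}_T\ge\frac14\sum_t\alpha_ts_t(\mu)\ge\frac1{48\sqrt m}\sum_{t=1}^T\frac{\omega_{t-1}}{\sqrt t}.$$
Taking the supremum over $\mathbf w$ and $j$ completes the proof. ∎

### 2.3 Common Query Classes

Finding the optimal regret of a class is now a question in approximation theory. Appendix B proves the following.

**Corollary 2.9.** *For fixed $d$, the quantity $\Phi_T$ is*

*(a) $\Theta(L^d)$ for axis-parallel boxes in $\mathbb R^d$;*

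*(b) $O(L^d)$ for any fixed join condition combined with range predicates on $d$ attributes;*

*(c) $\Theta(T^{1/2-1/(2d)})$ for halfspaces in $\mathbb R^d$ with $d\ge2$;*

*(d) $\Theta(\sqrt k)$ for all queries on $r$ tables with $k$ bins each, where $2\le k\le T$.*

## 3 Learning from Feedback Alone

We now set $m=0$, as in [26].

### 3.1 Upper Bound: Join Queries

Treating a join as a linear query on $k^r$ bins gives regret $\tilde O(k^{r/2})$. In fact the exponent need not depend on $r$.

**Theorem 3.1.** *For arbitrary queries on $r$ tables with $k$ bins each, a computationally unbounded learner achieves regret $O(\sqrt{k\log k})$ without samples.*

This matches the single-table lower bound $\Omega(\sqrt{k/\log k})$ of [26] up to a logarithmic factor.

*Proof.* We first use a halving argument to build a guess that is almost always exact. Each selectivity is a polynomial of degree at most $r$ in the $rk$ frequencies. Maintain a list of irreducible varieties whose union contains $\mathbf w$, starting with $\mathbb C^{rk}$. Give a variety $V$ the weight $\deg(V)(2r)^{\dim V}$. Among the varieties on which the current polynomial is constant, guess the value with the largest total weight. If there are none, guess $0$.

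After seeing $\sigma_t$, delete the varieties with a wrong constant value. Replace each variety on which the polynomial is non-constant by the components of its intersection with the level set of $\sigma_t$. These components have smaller dimension, and total degree at most $r\deg V$ by Bézout's inequality [14]. So they have at most half the weight of $V$.

Thus the total weight never increases, and every wrong guess at least halves it. The weight stays at least $1$, so there are at most $B=rk\log_2(2r)$ wrong guesses.

Also run the maximum entropy algorithm of [26] on the $k^r$ bins. By their squared-loss bound, its errors $\varepsilon_t$ satisfy $\sum_t\varepsilon_t^2\le A:=2r\ln k$. Output the guess if it lies in $[0,1]$ and within $\gamma=\sqrt{A/B}$ of the maximum entropy prediction. Otherwise output that prediction.

When the guess is wrong, the loss is at most $|\varepsilon_t|+\gamma$. These rounds cost at most $\sqrt{AB}+B\gamma$ in total. When it is right, the loss is at most $\varepsilon_t^2/\gamma$. The total is at most $3\sqrt{AB}$. ∎

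### 3.2 Lower Bounds for Polynomial-Time Algorithms

We use two assumptions from the literature.

- **Partite hypergraph planted clique** [5, Conjecture 2.3]. Let $r\ge3$, and split $V$ vertices into $K=o(\sqrt V)$ equal parts. Consider a random $r$-uniform hypergraph of density $1/2$. No polynomial-time test detects, with error $o(1)$, whether a clique has been planted on one random vertex from each part.
- **Local pseudorandom generators** [6]. For every $c>1$ there are a constant $\kappa$ and a predicate $P:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Take a random secret $y\in\{0,1\}^n$ and $n^c$ public random $\kappa$-tuples $I$ of distinct indices. No polynomial-time test distinguishes the bits $P(y_I)$ from uniform bits with advantage above $1/3$.

**Theorem 3.2.** *Let $r\ge3$ and $\varepsilon>0$. Under the first assumption, no learner without samples that runs in time $\mathrm{poly}(k,T)$ has regret $O(k^{r/4-\varepsilon})$ for all $\{0,1\}$-valued queries on $r$ tables with $k$ bins. This holds already for $T\le k^{r/2}$.*

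On the same instances, SeqCal has regret $O(\sqrt k\log^{3/2}k)$ with one row per table per query.

*Proof.* Take $rs$ parts of size $q=\lceil s^{1+\eta}\rceil$, for a small constant $\eta>0$. Assign $s$ parts to each table, so that $k=sq$. The tuples fall into $n=s^r$ blocks according to their parts. Draw $\xi\in\{\pm1\}^n$ uniformly. For a tuple $x$ in block $a$, let $g(x)=\xi_a$ if $x$ is a hyperedge, and $g(x)=-\xi_a$ otherwise.

Run the learner for $T=\lfloor n/(100\log_2(n+1))\rfloor$ rounds. In round $t$, draw a uniform $h_t\in\{\pm1\}^n$ and use
$$v_t(x)=\frac{1+h_t(a)g(x)}2\quad(x\text{ in block }a),\qquad\sigma_t=\frac{1+\langle h_t,\xi\rangle/n}2 .$$

Suppose a clique is planted, and let each $w_j$ be uniform on its $s$ clique vertices. Every block contains exactly one tuple of clique vertices, and that tuple is a hyperedge. So each $\sigma_t$ is the exact selectivity, and the expected loss is $O(k^{r/4-\varepsilon})$.

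Suppose no clique is planted. Then $g$ is independent of $\xi$. Given $g$, the earlier $h_\tau$ and the earlier answers, $\xi$ is uniform on some set $\Xi$. There are at most $(n+1)^T\le2^{n/100}$ answer sequences, so $|\Xi|\ge2^{0.98n}$ except with probability $2^{-n/100}$.

A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points. Hence two independent draws $\xi,\xi'$ from such a set differ in at least $n/4$ places with probability $1-o(1)$. In that case, the Paley–Zygmund inequality gives $|\langle h_t,\xi-\xi'\rangle|\ge\sqrt n/2$ with probability at least $3/16$. Any prediction then misses one of the two answers by at least $1/(8\sqrt n)$. So the loss in round $t$ is at least $1/(8\sqrt n)$ with conditional probability at least $1/20$.

By Azuma's inequality, the total loss is $\Omega(\sqrt n/\log n)$ with probability $1-o(1)$. Since $\sqrt n=\Theta(k^{r/(4+2\eta)})$, this exceeds $k^{r/4-\varepsilon}$ by a polynomial factor when $\eta$ is small. By Markov's inequality, thresholding the total loss detects the clique with error $o(1)$. ∎

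For many predicates on one table, the method of Daniely and Vardi [6] rules out any polynomial learning rate.

**Proposition 3.3.** *Let $\varepsilon>0$. Under the second assumption, no learner without samples that runs in time $\mathrm{poly}(d,T)$ has regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$ for conjunctions over $d$ Boolean attributes.*

*Proof.* The table has one row for each $x\in\{0,1\}^\kappa$. Its $d=\kappa n+1$ attributes are $A_0=P(x)$ and $A_{l,i}=x_l\oplus y_i$. For $I=(i_1,\dots,i_\kappa)$, the query $A_0=1\wedge\bigwedge_l(A_{l,i_l}=0)$ has selectivity $2^{-\kappa}P(y_I)$.

Give the learner these $T=n^c$ queries, with the challenge bits times $2^{-\kappa}$ as answers. For large $c$, its expected loss on pseudorandom bits is $o(T)$. On uniform bits, its loss exceeds $2^{-\kappa}T/8$ with probability $1-o(1)$. This distinguishes the two cases. ∎

## 4 Dynamic Databases

SeqCal can also follow a changing table. The loss below is measured against the true current answers, with no comparator loss subtracted.

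**Corollary 4.1.** *Let one table undergo an arbitrary sequence of insertions and deletions, fixed in advance. Let $U$ be a known bound on the number of rows ever present. By retaining at most $mT$ randomly chosen rows, SeqCal estimates the result sizes of any $T$ queries from $\mathcal Q$ with total expected error $O\big(U(\Phi_T+1)L^{7/2}/\sqrt m\big)$.*

*Proof.* View the history as a static table of $U$ rows, each with an insertion time and a deletion time. Pad it with rows that are never inserted. The result size of $v_t$ is $U$ times the selectivity of
$$v_t(x)\big(\mathbf 1\{\mathrm{ins}(x)\le t\}-\mathbf 1\{\mathrm{del}(x)\le t\}\big).$$
To sample this table, draw $mT$ serial numbers in advance and retain those rows when they arrive. A row not yet inserted evaluates to $0$, so no knowledge of the future is needed.

By Lemma B.1 and (7), the class of these queries has complexity $O((\Phi_T+1)L^2)$. Apply Theorem 2.1 with $u=1$. ∎

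## 5 Related Work

**Learning-Based Selectivity Estimation.** The closest work is [26], whose online model we extend. It also treats squared loss and regret against a fixed comparator on changing data, which we do not. Hu et al. [16] study random queries. Neither work treats joins or row samples. Feldman and Kothari [10] give evidence that coverage functions, which are closely related to conjunction selectivities, are hard to learn under arbitrary distributions.

**Combining Samples with Exact Answers.** The idea is well established in systems. Samples have been combined with synopses [21], precomputed aggregates [19, 24] and earlier approximate answers [23]. Learned estimators use sample bitmaps as features [18], or train on both data and queries [27]. To our knowledge, no optimality guarantee for general query classes and adversarial workloads was known.

**Control Variates.** Our calibration step is a ridge version of the regression estimator of survey sampling [7]. Portier and Segers [25] analyze $o(\sqrt N)$ control variates with $N$ samples, under a leverage condition. Blanchet et al. [4] obtain minimax rates for Sobolev classes and point out the role of rare events. In those settings the analyst chooses the variates. Here they are adversarial, their number may be proportional to $N$, and no leverage condition is imposed. Lemma 2.4 uses a standard leave-one-out technique [11].

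**Realizable Online Regression.** Attias et al. [1] characterize realizable loss by a tree dimension, and Doron-Arad, Mehalel and Mossel [9] bound it by an entropy integral. These results concern feedback alone, where even ranges on the line force linear regret. Nikolov, Tang and Ullman [22] give competitive online algorithms for linear queries in the different setting of differential privacy.

## 6 Conclusions and Future Work

We determined the optimal regret of selectivity estimation from samples and feedback for every class of selection and join queries, and attained it with one efficient algorithm. Without samples, joins remain statistically easy, but under a planted clique assumption their optimal rate cannot be reached in polynomial time.

Four questions remain:

1. Is there a constant-factor characterization for $m<L^5$?
2. Do the bounds extend to queries that adapt to the learner's predictions?
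3. What is possible for multiplicative error, which matters for highly selective joins?
4. For polynomial-time learning of joins from feedback alone, where between $r/4$ and $r/2$ is the true exponent?

## A Standard Lemmas for Section 2

**Lemma A.1 (U-statistics).** *Let $\tilde{\mathbf w}$ be the empirical database of $N$ independent tuples $Y_i$, and let $\Delta=\sigma(v,\tilde{\mathbf w})-\sigma(v,\mathbf w)$. Then*
$$\mathbb E\Delta=0,\qquad \mathbb E\Delta^2\le\frac1{4N},\qquad \mathbb P(|\Delta|>x)\le2e^{-2Nx^2}.$$
*Moreover, $\Delta$ differs from $\frac1N\sum_i\sum_j\big(v^{j,\mathbf w}(Y_{i,j})-\sigma(v,\mathbf w)\big)$ by a variable of second moment at most $1/(4N^2)$.*

*Proof.* Write the orthogonal Hoeffding decomposition $v=\sum_{J\subseteq[r]}v_J$. For nonempty $J$, the averages of the $v_J$ under $\tilde{\mathbf w}$ are centered and uncorrelated, with variances $\|v_J\|^2/N^{|J|}$. Also $\sum_{J\neq\emptyset}\|v_J\|^2\le1/4$, and the singletons give the stated linear term.

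For the tail bound, $\sigma(v,\tilde{\mathbf w})$ is an average, over permutations of each table's sample, of means of $N$ i.i.d. variables in $[0,1]$. Hoeffding's moment generating function bound therefore applies by convexity [15]. ∎

**Lemma A.2 (Hedge [12]).** *Suppose that $K$ experts have nonnegative losses that differ by at most $c$ within each round. Weight each expert by $\exp(-\text{past loss}/c)$. Then the total weighted average loss is at most $2(E^*+c\ln K)$, where $E^*$ is the total loss of the best expert.*

For losses in $[0,c]$, this is the bound of [12], with the constant $1/(1-1/e)<2$. The general case follows by subtracting the smallest loss in each round, which does not change the weights.

## B Widths of Common Query Classes

For one table, let $D_n(\mathcal Q)=\sup_w\max_{i<n}\sqrt{i+1}\,\omega_i(w)$. By (1) and the definition of $\Phi_n$,
$$D_n\le\Phi_n=O(D_n\log(2n)). \tag{7}$$
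Passing to signed sums of $c$ queries multiplies $D_n$ by at most $c$.

**Lemma B.1.** *Let $y$ be a real attribute, and let $\mathcal Q'$ consist of the queries $v(x)\mathbf 1\{y(x)\le\theta\}$ with $v\in\mathcal Q$ and $\theta\in\mathbb R$. Then $D_n(\mathcal Q')=O\big((D_n(\mathcal Q)+1)\log(2n)\big)$.*

*Proof.* Sort the rows by $y$ and give row $x$ an interval of length $w(x)$ in $[0,1]$. This embeds $L^2(w)$ in $L^2[0,1]$, and thresholds become prefixes. For $1\le i<n$, let $G$ be the largest integer with $(G+1)2^G\le i$. Write $D=D_n(\mathcal Q)$.

Consider a dyadic interval of length $2^{-h}$, where $0\le h\le G$. It induces a distribution on rows. So some space of dimension at most $2^{G-h}$, including the constants, approximates every query on this interval. The squared $L^2[0,1]$ error is at most $2^{-h}\cdot D^22^{h-G}=D^22^{-G}$. Together, these spaces have dimension at most $(G+1)2^G\le i$.

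A prefix is a disjoint union of at most one dyadic interval per level and a remainder shorter than $2^{-G}$. So every query in $\mathcal Q'$ is approximated with squared error at most
$$\big((G+1)D^2+1\big)2^{-G}=O\big((D^2+1)\log^2(2i)/i\big).$$
Projecting onto the centered functions in $L^2(w)$ increases neither the error nor the dimension. ∎

**Proof of Corollary 2.9.** The lower bounds use the following consequence of the Eckart–Young theorem. If $f$ is a random query and the operator $\mathbb E[f\otimes f]$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$, then $\omega_i^2\ge\sum_{l>i+1}\nu_l$.

For boxes and halfspaces, we may apply this to a continuous distribution. Take a fine finite net of the class and place one row in each cell of its arrangement, with the mass of that cell. This preserves the Gram matrix of the net.

*(a)* Thresholds have $D_n=O(1)$, by approximating prefixes of $[0,1]$ on a uniform grid. By Lemma B.1, orthants in $\mathbb R^d$ have $D_n=O(\log^{d-1}(2n))$. A box is a signed sum of $2^d$ orthants, so (7) gives the upper bound.

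For the lower bound, take the uniform distribution on $[0,1]^d$ and an orthant with a uniform corner. The eigenvalues are those of the Brownian sheet, $\prod_{a=1}^d(\pi(l_a-1/2))^{-2}$ for integers $l_a\ge1$. The $l$-th largest is $\Theta(l^{-2}\log^{2d-2}(2l))$. Thus $\omega_i=\Omega(\log^{d-1}(i+2)/\sqrt{i+1})$, and summing gives $\Omega(L^d)$.

*(b)* Multiplying by the join condition, taking a section, and centering are all linear contractions in $L^2$. So $\omega^j_{i+1}$ is at most the $i$-th width of the centered boxes under $w_1\times\dots\times w_r$, and (a) applies.

*(c)* Halfspaces cut out $O(p^d)$ subsets of any $p$ points. By Haussler's packing lemma ([13]; [20, Lemma 5.14]), some $O(\varepsilon^{-d})$ halfspaces approximate all others up to mass $\varepsilon$. Hence $\omega_i=O((i+1)^{-1/(2d)})$.

For the lower bound, central projection identifies halfspaces, viewed as $\pm1$-valued functions, with the odd functions $\mathrm{sign}\langle\theta,x\rangle$ on the sphere $S^d$. For uniform $\theta$ and $x$, each odd degree $q$ gives an eigenvalue $\Theta(q^{-d-1})$ of multiplicity $\Theta(q^{d-1})$ [2, Appendix D]. So $\omega_i^2=\Omega((i+1)^{-1/d})$. Summing gives the claim.

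*(d)* All widths vanish for $i\ge k-1$, so $\Phi_T\le\sqrt k$. For the lower bound, let the first table be uniform and select a uniformly random subset of its bins. The centered indicator has $k-1$ eigenvalues equal to $1/(4k)$. Hence $\omega_i^2\ge(k-1-i)/(4k)$, which gives $\Phi_T=\Omega(\sqrt k)$. ∎
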